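# Sample-Path Optimization of a Dissipative System with Additive Noise: A Lyapunov Exponent Criterion and a Fractional Brownian Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—The steady-state performance of a stochastic system is often optimized by fixing the input noise and minimizing the time average over a horizon $T$. This method is studied for nonlinear systems with nondegenerate additive noise, a Lipschitz performance function, and a drift that has bounded derivatives and contracts outside a ball. If the top Lyapunov exponent is negative at every parameter value, the sample performance converges uniformly. If it is positive at an interior value then, under algebraic nondegeneracy conditions, a fixed error persists in every neighborhood of that value. In the first case, the accuracy at an interior quadratic minimum is governed by the positive zero $\kappa$ of the moment Lyapunov exponent. The parameter error is $O(T^{-1/2})$ in probability if $\kappa>2$. If $\kappa<2$ and the nondegeneracy conditions hold, its root mean square has the exact order $T^{-1/(4-\kappa)}$. Under further rank and smoothness conditions, the scaled error then converges in distribution to the minimizer of a quadratic form plus a fractional Brownian field of index $\kappa/2$. A scalar bistable system illustrates these slow rates.

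## I. INTRODUCTION

Let $x(\theta,t)$ be the state of an ergodic system that depends on a parameter $\theta$ and is driven by an input noise $w$. For a performance function $L$, put

$$J_T(\theta)=\frac1T\int_0^T L[x(\theta,t)]\,dt,\qquad J(\theta)=\lim_{T\to\infty}J_T(\theta).\tag{1}$$

When one realization of $w$ is used for all $\theta$, $J_T$ is an ordinary function of $\theta$, called the sample performance. Cao [1] compared three estimates of $\partial J/\partial\theta$. Two of them come from $J_T$: estimate 1 is its derivative, and estimate 2 is its difference quotient. He justified estimate 1 for a scalar linear system and left nonlinear systems open.

These derivatives are wanted for optimization. Minimizing $J_T$ on one noise record produces an estimate $\theta_T$ of the optimal parameter. The ergodic theorem does not justify this estimate, because it concerns a fixed $\theta$, whereas $\theta_T$ depends on the noise. We ask when minimization and the limit in (1) can be interchanged, and how accurate $\theta_T$ is.

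Section II defines the systems considered. They have additive noise, a drift with bounded derivatives that contracts outside a ball, and a Lipschitz $L$. Nothing is assumed about stability inside the ball. Section III shows that the answers are determined by two indices of the linearized system: the top Lyapunov exponent $\lambda$, and the order $\kappa$ at which its moments stop decaying.

If $\lambda<0$ throughout a compact convex parameter set, $J_T$ converges uniformly (Theorem 1). If $\lambda>0$ at a nondegenerate interior point, uniform convergence fails in every neighborhood of that point (Theorem 2). In the first case, suppose that the minimum is interior and quadratic. The error of $\theta_T$ is then $O(T^{-1/2})$ in probability for $\kappa>2$, while for nondegenerate systems with $\kappa<2$ it has the exact order $T^{-1/(4-\kappa)}$ (Theorem 3). Under a Lie algebra condition and slightly stronger nondegeneracy and smoothness, the limit law for $\kappa<2$ is identified (Theorem 4). Section IV gives examples. The case $\lambda=0$ is not treated.

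The general theory of sample-path optimization [2] takes uniform convergence or epiconvergence as a hypothesis. For simulated moments, Duffie and Singleton [3] derived uniform convergence from a contraction condition that is uniform over states. The classical rate for smooth problems is $T^{-1/2}$ [4], and slower rates are known for discontinuous criteria [5]. For diffusions, [6] gives sufficient conditions for the convergence of estimate 1 at one parameter value, and [7] bounds the variance of estimate 2 under global contraction. Rough fixed-noise objectives were observed numerically for chaotic systems in [8]. We know of no earlier criterion for uniform convergence in terms of $\lambda$, and of no earlier rate or limit law of the present kind for $\theta_T$.

Several ideas are borrowed. Excursions into a contracting region are used to prove synchronization in [9]. Homogeneous Lyapunov functions for pairs of trajectories come from [10]. The index $\kappa$ is that of Kesten [11], and formula (18) is of the type found by Goldie [12]. Energy estimates and exceptional trajectories of chaotic stochastic flows appear in [13]. Identity (13) is analogous to the overlap formula for directed polymers [14].

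The results matter in two ways. They justify optimization on one noise record without global contraction and without any integrability assumption on the sample derivative. They also show that a smooth system with a smooth performance function can behave like a discontinuous problem.

## II. ESTIMATE OF THE OPTIMAL PARAMETER

The system is

$$dx=f(x,\theta)\,dt+dw,\qquad x(\theta,0)=x^0\in R^d,\tag{2}$$

where $w$ is a standard $d$-dimensional Wiener process. The parameter set $\Theta\subset R^p$ is compact and convex, with nonempty interior. The following are assumed throughout.

* **A1)** $f$ is $C^2$, with bounded first and second derivatives in $(x,\theta)$, and $L$ is Lipschitz.
* **A2)** There are $a,R>0$ such that $v\cdot f_x(x,\theta)v\le-a|v|^2$ whenever $|x|\ge R$.

Let $\ell(\theta)$ be a known continuous cost, possibly zero. Put $F=J+\ell$ and $F_T=J_T+\ell$, and let $\theta_T$ be a measurable minimizer of $F_T$ on $\Theta$.

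The sample derivative of the state in a direction $e\in R^p$ solves

$$\dot v=f_x(x,\theta)v+f_\theta(x,\theta)e.\tag{3}$$

Let $\Phi_{s,t}$ be the transition matrix of its homogeneous part, and let $\Phi_t=\Phi_{0,t}$. Define

$$\lambda(\theta)=\lim_{t\to\infty}\frac1t\log\|\Phi_t\|,\qquad \kappa(\theta)=\sup\Big\{q>0:\ \sup_xE_x\|\Phi_t\|^q<1\text{ for some }t\Big\}.$$

The limit exists with probability one (w.p.1) and is nonrandom. We put $\kappa=0$ if the set is empty. For $0<q<\kappa$, the $q$th moment decays exponentially, uniformly in $x$.

Some results require nondegeneracy at a point $\theta$:

* **N1)** The matrices $f_x(z,\theta)$, $z\in R^d$, have no common invariant subspace other than $\{0\}$ and $R^d$.
* **N2)** For some unit vector $e$, the field $f_\theta(\cdot,\theta)e$ is not of the form $f_x(\cdot,\theta)v$ with $v$ constant.
* **N3)** $L$ is not an affine function of $f(\cdot,\theta)$.

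N1 is automatic if $d=1$. N2 excludes a parameter that, to first order, only translates the state. If N3 fails, the integral in (1) is an affine function of $w(T)$ and the terminal state.

Below, $c$ and $C$ are positive constants that may change from line to line, $P_t$ is the transition semigroup, and $\|\cdot\|_m$ is the $L^m$ norm. We use four standard facts, all uniform in $\theta$.

* **F1)** The law of $x_t$ converges in total variation to an invariant law $\pi$, uniformly over bounded sets of initial states. On such sets, the moments of $x_t$ and the mean hitting time of a given ball are bounded [15].
* **F2)** $\operatorname{Lip}(P_t\varphi)\le Ce^{-ct}\operatorname{Lip}\varphi$ [16]. For $t\le1$, $|\nabla P_t\varphi|\le Ct^{-1/2}\sup|\varphi|$ and $|\nabla^2P_t\varphi|\le Ct^{-1/2}\operatorname{Lip}\varphi$ [17].
* **F3)** Call a piecewise constant $\zeta:[0,t]\to R^d$ a *test path*. For $\epsilon>0$ and $x,z$ in a given ball,
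$$P_x\Big(\int_0^t|x_s-\zeta_s|\,ds<\epsilon,\ x_t\in dz\Big)\ge c\,dz.$$
This follows from the support theorem [18] and the positivity of killed transition densities.
* **F4)** On a given ball, $\sup P_1\varphi\le C\inf P_2\varphi$ for bounded $\varphi\ge0$ (Harnack's inequality [19]).

The matrix $\Phi_t$, the solution of (3), and the difference of two trajectories all solve ordinary differential equations driven by the path of $x$. They depend continuously on that path in $L^1$, so they are also defined along test paths. We write $\Phi(\zeta)$ for the resulting matrix.

Let $u_\theta=\int_0^\infty(P_tL-J)\,dt$. By F2, $\nabla u_\theta$ and $\nabla^2u_\theta$ are bounded. The difference $u_{\theta'}-u_\theta$ solves a Poisson equation with source $[f(\cdot,\theta')-f(\cdot,\theta)]\cdot\nabla u_\theta$. Hence $J$ is Lipschitz and $|\nabla u_{\theta'}-\nabla u_\theta|\le C|\theta'-\theta|$. Itô's formula gives

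$$X_T(\theta):=T[J_T(\theta)-J(\theta)]=M_T(\theta)+u_\theta(x^0)-u_\theta[x(\theta,T)],\tag{4}$$

where $M_T(\theta)=\int_0^T\nabla u_\theta[x(\theta,t)]\cdot dw$.

Now let $x_t$ and $x_t+y_t$ be driven by the same noise, with parameters $\theta$ and $\theta'$, and let $\delta=|\theta'-\theta|$. By A1 and A2, $d|y|/dt\le-a|y|+C$. Thus there is a $D$ for which the inequality $|y|\le D$ is preserved. An *initial pair* means any $x_0$ together with any $|y_0|\le D$.

Let $B$ be the closed ball of radius $R+D$. Let $\tau_0$ be the first time that $x_t\in B$, and $\tau_{k+1}$ the first such time at or after $\tau_k+1$. While $x_t\notin B$, the whole segment from $x_t$ to $x_t+y_t$ lies in the contracting region. Hence $\|\Phi_{s,t}\|\le Ce^{-a(t-s)}$ for $\tau_k\le s\le t\le\tau_{k+1}$. With $A_k=\Phi_{\tau_k,\tau_{k+1}}$, we obtain

$$|y_t|\le C\big(e^{-a(t-\tau_k)}|y_{\tau_k}|+\delta\big),\qquad\tau_k\le t\le\tau_{k+1},\tag{5}$$

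$$|y_{\tau_{k+1}}-A_ky_{\tau_k}|\le C\big(\delta+|y_{\tau_k}|^2\big).\tag{6}$$

The same bounds hold on $[0,\tau_0]$. For each $t$, a *long excursion*, $\tau_{k+1}-\tau_k\ge t$, has conditional probability at least $c(t)>0$, by the support theorem.

## III. CONVERGENCE OF THE ESTIMATE

### A. Systems with a Negative Exponent

The first lemma shows that long excursions compensate for the nonlinear term in (6). Lemmas 1, 2, 4, 5, and 6 are proved in the Appendix.

*Lemma 1:* Let $0<\epsilon\le1/2$ and $0\le\eta\le1$. Let $H_k$ be an adapted sequence with $0\le H_k\le C$ and

$$P(H_{k+1}\le H_k/4+C\eta\mid\mathcal F_k)\ge c.$$

Put $\omega_k=H_k^{1+\epsilon}+\eta^\epsilon(H_k+\eta)^{1-\epsilon}$. The constants below do not depend on $\eta$.

a) If $E[H_{k+1}|\mathcal F_k]\le H_k+C\omega_k$, then

$$\sum_{k<N}EH_k^{1-\epsilon}\le C(1+N\eta^{1-\epsilon}),\qquad\sum_{k<N}EH_k^{1+\epsilon}\le C(1+N\eta).$$

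If also $\eta=0$, then $\psi(H_k)+c\sum_{j<k}H_j^{1+\epsilon}$ is a supermartingale for some $\psi$ with $0\le\psi(h)\le h$ and $\psi(h)/h\to1$ as $h\to0$.

b) If $E[H_{k+1}|\mathcal F_k]\ge H_k-C\omega_k$ and $\eta>0$, there are $K,h_0>0$ such that every bounded stopping time $N$ satisfies

$$\eta\,E\#\{k<N:H_k\ge K\eta\}\le C+C\,E\#\{k<N:H_k>h_0\}.$$

*Lemma 2:* If $\lambda(\theta)<0$, then $\kappa>0$ and $\lambda<0$ near $\theta$. If $\lambda<0$ on $\Theta$, there are $q_0\in(0,1/2]$ and $n$ such that $E_x\|A_{n-1}\cdots A_0\|^{q_0}\le1$ for all $x\in B$ and $\theta\in\Theta$.

Assume that $\lambda<0$ on $\Theta$. Let $U\subset\Theta$ have diameter $\delta\le1$, fix $\theta\in U$, and put $\rho_t=\sup_{\theta'\in U}|y_t|$. By (6),

$$\rho_{\tau_{nk+n}}\le\|A_{nk+n-1}\cdots A_{nk}\|\,\rho_{\tau_{nk}}+C(\delta+\rho_{\tau_{nk}}^2).$$

By (5), one long excursion shrinks all the differences at once. Thus Lemma 1a applies to $H_k=\rho_{\tau_{nk}}^{q_0}$, with $\eta=\delta^{q_0}$ and $\epsilon=1/2$. Since $3q_0/2\le1$ and $\tau_k\ge k$, (5) gives

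$$E\int_0^T\rho_t\,dt\le C(1+T\delta^{q_0})\tag{7}$$

for every initial configuration with $\rho_0\le D$.

Such bounds extend to all moments by Khasminskii's lemma. It states that if $\varphi\ge0$ is adapted and $E[\int_s^T\varphi_t\,dt\,|\mathcal F_s]\le b$ for all $s$, then $E(\int_0^T\varphi_t\,dt)^m\le m!\,b^m$.

*Lemma 3:* Let $\lambda<0$ on $\Theta$, and let $U$ be the intersection of $\Theta$ with a ball of radius $\Delta\le\operatorname{diam}\Theta$. Suppose that, for some $q\in(0,2]$,

$$E\int_0^T|y_t|^2dt\le C(1+T\delta^q)\tag{8}$$

for all $\theta,\theta'\in U$ and all initial pairs. Then, for every $m$ and $\epsilon'>0$,

$$\Big\|\sup_{\theta,\theta'\in U}|X_T(\theta)-X_T(\theta')|\Big\|_m\le C'\big[(T\Delta^q)^{1/2}+T^{\epsilon'}\big].\tag{9}$$

The constant $C'$ is uniform for $q$ bounded away from zero.

*Proof:* The quadratic variation of $M(\theta')-M(\theta)$ is at most $C\int_0^T|y|^2dt+CT\delta^2$.  Khasminskii's lemma and the Burkholder–Davis–Gundy inequality give

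$$\|M_T(\theta')-M_T(\theta)\|_m\le C_m(1+T\delta^q)^{1/2}.\tag{10}$$

By (4), $X_T$ obeys the same bound.

Take nets of mesh $2^{-j}\Delta$, each with $O(2^{jp})$ points, down to mesh $T^{-1/q_0}$. The largest link at level $j$ has $L^m$ norm at most $C_m2^{jp/m}[1+(T\Delta^q)^{1/2}2^{-jq/2}]$. For large $m$, these bounds sum to the right side of (9).

On each cell of the last net, the oscillation of $X_T$ is at most $C\int_0^T\rho_t\,dt+C$. By (7) it has bounded moments of all orders. There are polynomially many cells, so their maximum contributes $O(T^{\epsilon'})$. ∎

Since $|y_t|^2\le D\rho_t$, (7) gives (8) on all of $\Theta$ with $q=q_0$. At a single point, $\|X_T(\theta)\|_m\le C_mT^{1/2}$. These facts prove the moment bound in the next theorem. Convergence w.p.1 along integer times follows from the Borel–Cantelli lemma. It extends to all $T$, because $\sup_\theta\int_n^{n+1}|L|\,dt$ has bounded moments.

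*Theorem 1:* Assume A1 and A2. If $\lambda(\theta)<0$ for every $\theta\in\Theta$, then

$$\Big\|\sup_\Theta|J_T-J|\Big\|_m\le C_mT^{-1/2}$$

for all $m$ and $T\ge1$, and the supremum tends to zero w.p.1. Consequently, w.p.1, $\min F_T\to\min F$ and every limit point of $\theta_T$ minimizes $F$.

### B. Systems with a Positive Exponent

Fix an interior point $\theta_0$ at which N1–N3 hold. Write $u=u_{\theta_0}$ and $\theta_s=\theta_0+se$, with $e$ as in N2. Let $\Psi$ be the transition matrix on $R^{d+1}$ of the system

$$\dot v=f_xv+sf_\theta e,\qquad\dot s=0,$$

with coefficients evaluated at $\theta_0$.

*Lemma 4:*

a) Let $\xi=(v,s)\ne0$. As $\zeta$ ranges over test paths, the vectors $\Psi(\zeta)\xi$ span $R^d\times\{0\}$ if $s=0$, and $R^{d+1}$ otherwise.

b) For all $K,r>0$ there are $t_1,c>0$ such that

$$E\int_0^{t_1}|\nabla u(x_t+y_t)-\nabla u(x_t)|^2dt\ge c$$

whenever $|x_0|\le K$, $r\le|y_0|\le D$, and both parameters are close enough to $\theta_0$.

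c) Suppose that $\lambda(\theta_0)>0$. There are $q\in(0,1)$, $K>0$, and $n$ for which $V(x,\xi)=(1+|x|^2)^{Kq}|\xi|^{-q}$ satisfies

$$EV(x_n,\xi_n)\le(1-q/4)V(x_0,\xi_0)+C(1+|x_0|^2).$$

Here the two parameters are $\theta_s\ne\theta_{s'}$, both close enough to $\theta_0$, and $\xi_t=(y_t,s'-s)$.

*Theorem 2:* Assume A1 and A2. Let $\theta_0$ be an interior point at which $\lambda>0$ and N1–N3 hold. Then there is a $\gamma>0$ such that, w.p.1, every neighborhood $U$ of $\theta_0$ satisfies

$$\limsup_{T\to\infty}\ \inf_UJ_T\le J(\theta_0)-\gamma,\qquad\liminf_{T\to\infty}\ \sup_UJ_T\ge J(\theta_0)+\gamma.$$

*Proof:* Let $s$ range over a small interval $I=[-r,r]$. The constants will not depend on $r$. Write $x_t^s=x(\theta_s,t)$ and $N_t(s)=\int_0^t\nabla u(x^s)\cdot dw$. By Itô's formula,

$$N_t(s)=u(x^s_t)-u(x^0)+\int_0^t\Big\{L-J(\theta_0)-[f(\cdot,\theta_s)-f(\cdot,\theta_0)]\cdot\nabla u\Big\}(x^s)\,dt.\tag{11}$$

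For $\beta>0$, define the probability measure

$$\mu_t(ds)=Z_t^{-1}e^{-\beta N_t(s)}\frac{ds}{2r},\qquad Z_t=\int_Ie^{-\beta N_t(s)}\frac{ds}{2r}.$$

It favors parameters that have performed well so far. All trajectories stay within $D$ of each other, so (11) gives

$$e^{-C\beta(1+t')}\le\frac{d\mu_{t+t'}}{d\mu_t}\le e^{C\beta(1+t')}.\tag{12}$$

Itô's formula also gives

$$d\log Z_t=-\beta\Big[\int\nabla u(x^s_t)\,\mu_t(ds)\Big]\cdot dw+\frac{\beta^2}4S_t\,dt,\tag{13}$$

where

$$S_t=\iint|\nabla u(x_t^s)-\nabla u(x_t^{s'})|^2\,\mu_t(ds)\,\mu_t(ds').$$

We show that $S_t$ has a positive lower time average.

Let $\mathcal E_k$ be the integral of $V(x_{kn}^s,\xi_{kn})$ with respect to $\mu_{kn}\otimes\mu_{kn}$. Since $q<1$, $\mathcal E_0$ is finite. By Lemma 4c and (12), we can fix $\beta$ so small that

$$E[\mathcal E_{k+1}|\mathcal F_{kn}]\le(1-q/8)\mathcal E_k+C\big(1+|x(\theta_0,kn)|^2\big).$$

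Add a large multiple of $|x(\theta_0,kn)|^2$ to $\mathcal E_k$. By A2, the sum $Y_k$ satisfies $E[Y_{k+1}|\mathcal F_{kn}]\le\alpha Y_k+C$ with $\alpha<1$. For large $K'$, the times between visits of $Y_k$ to $[0,K']$ therefore have uniformly geometric conditional tails. Hence these visits have lower density at least $c$, w.p.1.

At such a visit, $V\le2K'$ on a set of pairs of measure at least $1/2$. On this set $|x^s|$ is bounded and $|\xi|\ge r_1$, for a constant $r_1>0$. If $r\le r_1/4$, the two states are at least $r_1/2$ apart. Lemma 4b and (12) then give

$$E\Big[\int_{kn}^{kn+t_1}S_t\,dt\,\Big|\,\mathcal F_{kn}\Big]\ge c.$$

Split the indices $k$ into finitely many residue classes, so that the intervals within each class do not overlap. The strong law for bounded martingale differences gives $\liminf T^{-1}\int_0^TS_t\,dt\ge c$.

The martingale in (13) has a bounded integrand and is $o(T)$. Since $\log Z_T\le-\beta\min_IN_T$, we obtain $\limsup T^{-1}\min_IN_T\le-c\beta$. By (11),

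$$\limsup_{T\to\infty}\ \min_{s\in I}J_T(\theta_s)\le J(\theta_0)-c\beta+Cr.$$

Taking $r$ small proves the first assertion. Replacing $L$ by $-L$ proves the second. ∎

The number $\gamma$ does not depend on $\ell$. Suppose that $F$ is minimized at a point $\theta^*$ with $\lambda(\theta^*)<0$, and that $F(\theta_0)<F(\theta^*)+\gamma$. Theorem 1 applies near $\theta^*$, while Theorem 2 supplies smaller sample values near $\theta_0$. Thus $\theta_T$ eventually stays outside a fixed neighborhood of $\theta^*$, w.p.1.

### C. Rate of Convergence

From now on, $\lambda<0$ on $\Theta$, and $\theta^*$ is an interior point with

$$c|\theta-\theta^*|^2\le F(\theta)-F(\theta^*)\le C|\theta-\theta^*|^2\qquad(\theta\in\Theta).\tag{14}$$

Write $\kappa=\kappa(\theta^*)$ and $u=u_{\theta^*}$. For a parameter $\theta$ and $0<q<\min\{\kappa(\theta),2\}$, define

$$g(x)=\int_0^\infty E_x\|\Phi_t\|^qdt,\qquad\bar g=\sup g,\qquad H^{q,\theta}(x,v)=\frac1{\bar g}\int_0^\infty E_x|\Phi_tv|^qdt.$$

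Then $H^{q,\theta}\le|v|^q$. By the strong Markov property, $E_xH^{q,\theta}(x_\tau,\Phi_\tau v)\le H^{q,\theta}(x,v)$ for every finite stopping time $\tau$. For $\epsilon\le1/2$,

$$|H^{q,\theta}(x,v+z)-H^{q,\theta}(x,v)|\le C|z|^{\epsilon q}(|v|+|z|)^{(1-\epsilon)q}.\tag{15}$$

Suppose that

$$H^{q,\theta}(x,v)\ge c|v|^q\qquad(x\in B).\tag{16}$$

Choose $\epsilon<1/2$ with $(1+\epsilon)q<2$. By (5), (6), and (15), Lemma 1a applies to $H_k=H^{q,\theta}(x_{\tau_k},y_{\tau_k})$ with $\eta=\delta^q$. Thus (16) implies (8). The constant depends on $q$ and $\theta$ only through $\epsilon$, a lower bound for $q$, and the constant in (16).

For fixed $q<\kappa$, $\bar g$ is bounded near $\theta^*$, so (16) holds there. The next lemma lets $q$ approach $\kappa$ without loss.

*Lemma 5:* Let $\kappa<2$, and let N1 hold at $\theta^*$.

a) Inequality (16) holds with a single constant for all $\theta$ near $\theta^*$ and all $q\in[\kappa/2,\kappa]$ with $q<\kappa(\theta)$.

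b) For large $T$, $\kappa(\theta)>\kappa-C/\log T$ whenever $|\theta-\theta^*|\le T^{-1/5}$.

c) Along some sequence $q\uparrow\kappa$, $H^{q,\theta^*}$ converges locally uniformly to a continuous function $H$. This function is *harmonic*: $H(x,v)=E_xH(x_\tau,\Phi_\tau v)$ for constant $\tau$ and for $\tau=\tau_0,\tau_1$.

*Theorem 3:* Assume A1, A2, and (14) at an interior point $\theta^*$, and let $\lambda<0$ on $\Theta$.

1) For every $0<q<\min\{\kappa,2\}$, $E|\theta_T-\theta^*|^2=O(T^{-2/(4-q)})$.
2) If $\kappa>2$, then $T^{1/2}(\theta_T-\theta^*)$ is bounded in probability.
3) If $\kappa<2$ and N1–N3 hold at $\theta^*$, then for large $T$
$$c\,T^{-2/(4-\kappa)}\le E|\theta_T-\theta^*|^2\le C\,T^{-2/(4-\kappa)}.$$

*Proof:* 1) By Theorem 1 and (14), $P(|\theta_T-\theta^*|>T^{-1/5})$ decays faster than every power of $T$. Put $a_T=T^{-1/(4-q)}$, and let $a_T\le\Delta\le T^{-1/5}$. If $\Delta/2<|\theta_T-\theta^*|\le\Delta$, then $X_T$ oscillates by at least $cT\Delta^2$ on the ball of radius $\Delta$. By (9), this has probability at most $C_m(a_T/\Delta)^{m(2-q/2)}$. Summing over dyadic $\Delta$ proves the claim.

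2) Choose $q\in(2,\kappa)$ and $b\in(1/q,1/2)$. By part 1, $\theta_T$ lies in $U=\{|\theta-\theta^*|\le T^{-b}\}$ with probability tending to one. Choose $t_0,r>0$ with $\sup_xE_x(\|\Phi_{t_0}\|+r)^q<1$ at $\theta^*$. Along the trajectory for $\theta^*$, define

$$z_0=0,\qquad z_{k+1}=(\|\Phi_{kt_0,(k+1)t_0}\|+r)z_k+C.$$

Minkowski's inequality gives $\sup_kEz_k^q<\infty$.

By induction, $\sup_U\|\partial_\theta x(\theta,kt_0)\|\le z_k$ as long as $T^{-b}(1+z_j)\le c_0$ for all $j<k$, where $c_0$ is small. Indeed, all trajectories are then so close that their transition matrices over one block differ by at most $r$.

Stop at the first $kt_0$ for which $T^{-b}(1+z_k)>c_0$ or $\sum_{j\le k}z_j^2>KT$. The probability of stopping before $T$ is at most $CT^{1-qb}+C/K$. The stopped martingales $M(\theta)-M(\theta')$ have quadratic variation at most $CKT|\theta-\theta'|^2$ on $U$, so their increments are sub-Gaussian. By chaining, their expected oscillation on a ball of radius $\Delta$ is at most $C(KT)^{1/2}\Delta$. The boundary term in (4) has a Lipschitz constant on $U$ that is bounded in probability. Comparison with $cT\Delta^2$ on dyadic shells completes the proof.

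3) *Upper bound:* Repeat part 1 with $q=\kappa-C/\log T$, using Lemmas 5a and 5b. For $\Delta\ge1/T$ we have $\Delta^q\le C\Delta^\kappa$. Thus (9) and (10) hold with exponent $\kappa$ on the scales needed.

*Lower bound:* Compare $\theta^*$ with $\theta^*+\delta e$, for small $\delta$. We first claim that for every $K$ there are $t_2,c>0$ such that

$$P\Big(\max_{t\le t_2}|y_t|\ge K\delta\Big)\ge c$$

for every initial pair with $x_0\in B$.

Only the case $|y_0|<K\delta$ needs proof. Then $y/\delta$ follows (3) up to $O(\delta)$ on bounded time intervals. The matrices $\Phi(\zeta)$ form an unbounded set; otherwise all moments of $\Phi_t$ would decay along with the moment of order $\kappa/2$. By Lemma 4a, test paths carry any initial value $v_0$ of (3) to $d+1$ affinely independent points. A further test path with large $\|\Phi(\zeta)\|$ sends one of these points outside the ball of radius $2K$. The claim follows from F3 and the compactness of $\{|v_0|\le K\}$.

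Put $H_k=H(x_{\tau_k},y_{\tau_k})$ and $\eta=\delta^\kappa$. By Lemma 5c, both parts of Lemma 1 apply. By F1, the mean number of times $\tau_k\le T$ is at least $cT-C$. The claim and (5) show that, for any fixed $K$, the same holds for those $\tau_k$ at which $H_k\ge K\eta$. By Lemma 1b, the mean number at which $H_k>h_0$ is at least $cT\delta^\kappa-C$.

By Lemma 4b, each such time contributes at least $c$ to the expected quadratic variation over the next $t_1$ time units. These intervals have bounded overlap. Replacing $u$ by $u_{\theta^*+\delta e}$ in the second trajectory costs only $CT\delta^2$. Hence

$$E[M_T(\theta^*+\delta e)-M_T(\theta^*)]^2\ge cT\delta^\kappa-C.\tag{17}$$

Now let $a_T=T^{-1/(4-\kappa)}$, $b_T=Ta_T^2=(Ta_T^\kappa)^{1/2}$, and $\delta=ra_T$. The difference in (17) has mean zero, and (10) bounds its fourth moment. By the Paley–Zygmund inequality, for large $T$ it is below $-c_1r^{\kappa/2}b_T$ with probability at least $c_1$. The constant $c_1$ does not depend on $r$.

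By (14), $T[F(\theta^*+\delta e)-F(\theta^*)]\le Cr^2b_T$. Fix $r$ so small that $Cr^2<c_1r^{\kappa/2}/4$. By (9), we can choose $r'>0$ so that $X_T$ oscillates by less than $c_1r^{\kappa/2}b_T/4$ on the ball of radius $r'a_T$, except with probability $c_1/2$. With probability at least $c_1/2-o(1)$, the point $\theta^*+\delta e$ is therefore better than every point of that ball. Then $|\theta_T-\theta^*|>r'a_T$. ∎

### D. Limit Distribution

Let $\kappa<2$. For two trajectories that both have parameter $\theta^*$ and start at $x$ and $x+y$, define

$$\Gamma(x,y)=E\int_0^\infty|\nabla u(x_t+y_t)-\nabla u(x_t)|^2dt.$$

This is the total variance generated by one perturbation $y$ of the state.

Fix $\epsilon<1/2$ with $(1+\epsilon)\kappa<2$. Under N1, Lemma 1a with $\eta=0$ gives $\Gamma(x,y)\le C|y|^\kappa$. Since $\Gamma^{1/2}$ is an $L^2$ distance, the triangle inequality then gives the following *continuity bound*: changing $x$ and $y$ by at most $r$ changes $\Gamma$ by at most $Cr^{\kappa/2}(|y|+r)^{\kappa/2}$.

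*Lemma 6:* Let $\kappa<2$, and suppose that the matrices $f_x(z,\theta^*)$, $z\in R^d$, generate the Lie algebra of all $d\times d$ matrices. Then there is a constant $c_*$ such that $r^{-\kappa}\Gamma(x,rv)\to c_*H(x,v)$, locally uniformly, as $r\downarrow0$.

This Lie algebra condition implies N1, and it is automatic if $d=1$.

*Theorem 4:* Assume the hypotheses of Theorem 3, part 3, and the Lie algebra condition of Lemma 6. Suppose also that N2 holds for every unit vector $e$, and that $F$ is twice differentiable at $\theta^*$ with Hessian $Q$. Then

$$T^{1/(4-\kappa)}(\theta_T-\theta^*)\ \Rightarrow\ \arg\min_{s\in R^p}\Big\{\tfrac12s\cdot Qs+Z(s)\Big\}.$$

Here $Z$ is the continuous centered Gaussian field with $Z(0)=0$ and $E[Z(s')-Z(s)]^2=\sigma^2(s'-s)$, where

$$\sigma^2(s)=c_*E\big[H(x_1,v_1)-H(x_1,\Phi_1v_0)\big]\tag{18}$$

and $(x,v)$ is the stationary solution of (2) and (3) with $\theta=\theta^*$ and $e=s$. The function $\sigma^2$ is homogeneous of degree $\kappa$ and is positive for $s\ne0$. For $p=1$, $Z$ is a multiple of two-sided fractional Brownian motion with Hurst index $\kappa/2$.

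*Proof:* Let $\delta=T^{-1/(4-\kappa)}$, so that $T\delta^\kappa\to\infty$. Fix $s,s'$, and let $x$ and $x+y$ have parameters $\theta^*+\delta s$ and $\theta^*+\delta s'$. We show that

$$\frac1{T\delta^\kappa}\int_0^T|\nabla u(x_t+y_t)-\nabla u(x_t)|^2dt\to\sigma^2(s'-s)\quad\text{in probability}.\tag{19}$$

Compare each trajectory with $x^*_t=x(\theta^*,t)$, and apply Lemma 1a with the function $H$. With sums over integer times $k<T$, this gives

$$\sum E|y_k|^{(1+\epsilon)\kappa}\le CT\delta^\kappa,\qquad\sum E|y_k/\delta|^{(1-\epsilon)\kappa}\le CT.\tag{20}$$

The same bounds hold for $x_k-x_k^*$.

Starting from $(x_k,y_k)$, run both trajectories for one time unit with parameter $\theta^*$. Denote the result by $(\tilde x_{k+1},\tilde y_{k+1})$, and denote the corresponding part of the integral in (19) by $I_k$. It differs from the true part by at most $C\delta(|y_k|+\delta)$. By (20) and the Cauchy–Schwarz inequality, these errors sum to $O(T\delta^{1+\kappa/2})=o(T\delta^\kappa)$ in mean. The same bound covers replacing $u$ by the functions $u_\theta$ that occur in $M_T$.

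The variables

$$m_k=I_k+\Gamma(\tilde x_{k+1},\tilde y_{k+1})-\Gamma(x_k,y_k)$$

are martingale differences with $|m_k|\le C|y_k|^\kappa$. By (20), their sum has variance $O(T\delta^\kappa)$. Telescoping shows that the left side of (19) equals $T^{-1}\sum D_k+o_P(1)$, where

$$D_k=\delta^{-\kappa}\big[\Gamma(x_{k+1},y_{k+1})-\Gamma(\tilde x_{k+1},\tilde y_{k+1})\big].$$

The continuity bound gives $|D_k|\le C(1+|y_k|/\delta)^{\kappa/2}$.

Choose $k$ uniformly at random. By (20), $D_k$ is uniformly integrable, and $y_k/\delta$ and $(x_k-x_k^*)/\delta$ are tight. Let $v_t$ solve (3) along $x^*$, with $e=s'-s$ and $v_0=0$. Its moments of order less than $\kappa$ are bounded in $t$. Linearization over the last $n$ time units gives

$$y_k/\delta-v_k=\Phi_{k-n,k}(y_{k-n}/\delta-v_{k-n})+o_P(1).$$

Letting $T\to\infty$ and then $n\to\infty$ shows that $y_k/\delta-v_k\to0$ in probability. By Lemma 6, $D_k$ may therefore be replaced, with vanishing mean error, by

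$$c_*\big[H(x^*_{k+1},v_{k+1})-H(x^*_{k+1},\Phi_{k,k+1}v_k)\big].$$

Restart $v$ from zero at time $k-n$. This changes the last expression by an amount whose mean tends to zero as $n\to\infty$, uniformly in $k$. After the restart, the expression is a bounded functional of $x^*$ on $[k-n,k+1]$. The ergodic theorem now proves (19).

Homogeneity follows from (18), since $v$ is linear in $s$. Positivity follows from (17), because (10) gives uniform integrability in (19).

By polarization, (19) gives the limits of all quadratic covariations of the martingales

$$(T\delta^\kappa)^{-1/2}[M_T(\theta^*+\delta s)-M_T(\theta^*)].$$

The central limit theorem for continuous martingales gives convergence to $Z$ in finite-dimensional distributions. By (4), the same holds with $X_T$ in place of $M_T$.

Cover a bounded set of values of $s$ by $O(r^{-p})$ balls of radius $r$. By (9), the largest normalized oscillation has $L^m$ norm at most $Cr^{\kappa/2-p/m}+o(1)$. For large $m$ this proves tightness. Since $(T\delta^\kappa)^{1/2}=T\delta^2$, we conclude that

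$$\delta^{-2}[F_T(\theta^*+\delta s)-F_T(\theta^*)]\Rightarrow\tfrac12s\cdot Qs+Z(s)$$

locally uniformly.

The limit tends to infinity with $|s|$, because $Q$ is positive definite and $Z$ is self-similar of index $\kappa/2$. Its increments are nondegenerate, so its minimizer is unique w.p.1 [5, Lemma 2.6]. The scaled minimizers are tight by Theorem 3. The argmax continuous mapping theorem [5, Theorem 2.7] completes the proof. ∎

### E. Discussion

The conditions in [1] concern the differentiability and the jumps of $L[x(\theta,t)]$ as a function of $\theta$. If $L$ is smooth, the functions considered here are differentiable for every realization. Nevertheless, under the hypotheses of Theorem 4, trajectories whose parameters differ by $\delta$ separate by a fixed distance about $T\delta^\kappa$ times during the run.

These separations play the role of jumps. They produce a random difference of order $(\delta^\kappa/T)^{1/2}$ in the sample performance, which competes with the true difference $\delta^2$. For $\kappa=1$ the balance gives the cube-root rate of discontinuous problems [5].

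When $\lambda>0$, nearby parameters keep separating however finely they are chosen. Identity (13) shows that an optimizer can then gain a fixed amount per unit time by selecting among them. A longer run does not remove this error.

## IV. TWO EXAMPLES

First let $d=1$. The invariant density satisfies $\pi'=2f\pi$, so

$$\lambda=\int f_x\,\pi=-2\int f^2\,\pi<0.$$

Thus Theorem 1 applies to every scalar system satisfying A1 and A2. Moreover, F2 gives $E_x\Phi_t=\partial_xE_xx_t\le Ce^{-ct}$, so $\kappa>1$.

To bound $\kappa$ from above, consider the semigroup $\varphi\mapsto E_x[\Phi_t^q\varphi(x_t)]$. It is symmetric in $L^2(\pi)$, so its norm there is at most $\sup_xE_x\Phi_t^q$. For $q<\kappa$, its quadratic form is therefore nonpositive. Substituting $\varphi=\chi/\sqrt\pi$ gives

$$(2q-1)\int f_x\chi^2\,dx\le\int(\chi'^2+f^2\chi^2)\,dx.\tag{21}$$

Now take the bistable system

$$dx=[\theta+b(2\tanh x-x)]\,dt+dw,\qquad|\theta|\le1,\quad b>3/2,$$

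with $L(x)=(1+x^2)^{1/2}$ and $\ell(\theta)=k\theta^2$. The function $J$ is smooth and even, so (14) holds with $\theta^*=0$ when $k$ is large. Conditions N1–N3 are immediate.

At $\theta=0$ we have $|f|\le b|x|$ and $f_x\ge b(1-2x^2)$. Taking $\chi=e^{-bx^2/2}$ in (21) gives $(2q-1)(b-1)\le b$. Hence

$$1<\kappa\le1+\frac1{2(b-1)}<2,$$

and Theorem 4 applies. For $b=2$, the error has order $T^{-\alpha}$ with $1/3<\alpha\le2/5$. As $b\to\infty$, $\alpha\to1/3$.

The second example shows that Theorem 2 is not vacuous. On the two-dimensional torus, take the drift $\nabla^\perp\varphi$ with $\varphi=\cos x_1+\cos x_2$. Its Jacobians have trace zero. They include the zero matrix and both elementary nilpotent matrices.

If the exponent were zero, the Furstenberg criterion for diffusions [20] would give probability measures $\nu_x$ on the projective line such that $\Phi_1\nu_{x(0)}=\nu_{x(1)}$ w.p.1. Apply F3 to the three corresponding constant test paths. Almost every $\nu_x$ would then be invariant under both elementary shears, which is impossible. The exponent is therefore positive. The occupation measure argument in the proof of Lemma 4c gives an $n$ such that $E_x\log|\Phi_nv|\ge1$ for all $x$ and all unit vectors $v$.

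Let $\chi$ be smooth, compactly supported, and equal to one near the origin. On $R^2$, put

$$f(x,\theta)=\theta-\epsilon x+e^{\epsilon|x|^2}\nabla^\perp\big[e^{-\epsilon|x|^2}\chi(\epsilon x)\varphi(x)\big].$$

This drift satisfies A1 and A2, with Jacobians bounded uniformly in $\epsilon$. At $\theta=0$ its invariant density is proportional to $e^{-\epsilon|x|^2}$. Thus $\epsilon x\to0$ in probability as $\epsilon\to0$. Where $\epsilon x$ is small, the drift and its Jacobian are close to those on the torus. Therefore

$$\lambda(0)\ge\frac1n\int\inf_{|v|=1}E_x\log|\Phi_nv|\;\pi(dx)>0$$

for small $\epsilon$. The differences of the Jacobians remain irreducible under small perturbations, which gives N1 and N2. Condition N3 holds for every bounded nonconstant $L$.

## V. CONCLUSION

For systems satisfying A1 and A2, optimization on one noise record is consistent when the Lyapunov exponent is negative throughout the parameter set. A positive exponent at a nondegenerate interior point destroys uniform convergence, and it can draw the optimizer away from a stable optimum.

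In the stable case, the index $\kappa$ determines the accuracy at an interior quadratic minimum. The classical rate holds for $\kappa>2$. For nondegenerate systems with $\kappa<2$, the rate is $T^{-1/(4-\kappa)}$, and the hypotheses of Theorem 4 give a fractional Brownian limit.

The case $\lambda=0$ remains open, as does the exact order at $\kappa=2$. The proofs use additive noise, bounded derivatives of the drift, and a Lipschitz performance function. State-dependent noise and quadratic performance functions require further work.

## APPENDIX

### A. Proof of Lemma 1

Write $h=H_k$. Call $E[\psi(H_{k+1})|\mathcal F_k]-\psi(h)$ the drift of $\psi$.

If $h\ge4C\eta$, then $H_{k+1}\le h/2$ with conditional probability at least $c$. On this event, a concave or convex $\psi$ differs from its tangent line at $h$ by at least $(h/4)|\psi'(3h/4)-\psi'(h)|$.

*Part a):* For $\alpha\in\{1-\epsilon,1\}$, let $\psi(0)=0$ and $\psi'(h)=h^{\alpha-1}e^{-Kh^\epsilon}$. This function is concave, and

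$$\psi'(3h/4)/\psi'(h)\ge1+c(1-\alpha+Kh^\epsilon).$$

For $h\ge K_1\eta$, with $K_1$ large, the drift is therefore at most

$$h\psi'(h)\big[Ch^\epsilon+C(\eta/h)^\epsilon-c(1-\alpha+Kh^\epsilon)\big].$$

For $h<K_1\eta$, we have $E[H_{k+1}|\mathcal F_k]\le C\eta$, and Jensen's inequality bounds the drift by $C\eta^\alpha$.

Fix $K$ and $K_1$ large. For $\alpha=1-\epsilon$, the drift is at most $-ch^{1-\epsilon}+C\eta^{1-\epsilon}$. Summing gives the first bound. For $\alpha=1$, the drift is at most $-ch^{1+\epsilon}+C\eta^\epsilon h^{1-\epsilon}+C\eta$. Summing and using the first bound gives the second. With $\eta=0$, this inequality is the supermartingale property.

*Part b):* Let $\psi(0)=0$ and

$$\psi'(h)=\big[1+K_1h^\epsilon-K_1(\eta/h)^\epsilon\big]^+,\qquad h_0=K_1^{-1/\epsilon}.$$

This function is convex and nonnegative. Its drift is at least $-C$ everywhere, and it is nonnegative where $\psi'(h)=0$.

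Suppose that $h\le h_0$ and $\psi'(h)>0$. Put $z=h^\epsilon+(\eta/h)^\epsilon$. Then $K_1z\le3$ and $\psi'(h)\le2$, so

$$\psi'(h)-\psi'(3h/4)\ge\min\{\psi'(h),cK_1z\}\ge c'K_1z\,\psi'(h).$$

For large $K_1$ we have $h\ge4C\eta$, and the drift is at least $hz\psi'(h)(cK_1-C)\ge hz\psi'(h)$. If also $h\ge(2K_1)^{1/\epsilon}\eta$, this is at least $\eta/2$. Optional stopping completes the proof. ∎

### B. Proof of Lemma 2

Put $\varphi_t(x)=E_x\log\|\Phi_t\|$. We have $|\log\|\Phi_t\||\le Ct$, $\varphi_{s+t}\le Cs+P_s\varphi_t$, and $\pi(\varphi_t)/t\to\lambda$. By F1, $\varphi_t\le C+\lambda t/2$ on $B$. Before time $\tau_0$, the norm decreases at rate at least $a$. Hence $\varphi_t\le C-ct$ on all of $R^d$.

For large $t$ and small $q$, it follows that $\sup_xE_x\|\Phi_t\|^q<1$. This inequality persists near $\theta$, because

$$\|\Phi_t(\theta')-\Phi_t(\theta)\|\le Ce^{Ct}|\theta'-\theta|\tag{22}$$

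for a common initial state and noise. By Jensen's inequality, it implies $\lambda<0$.

If $\lambda<0$ on $\Theta$, compactness gives a $q_0$ for which $\int_0^\infty E_x\|\Phi_t\|^{q_0}dt$ is bounded in $x$ and $\theta$. Put $\Pi_n=A_{n-1}\cdots A_0$. For $x\in B$, we have $\|\Phi_t\|\ge c\|\Pi_n\|$ on $[\tau_n,\tau_n+1]$. Therefore $\sum_nE_x\|\Pi_n\|^{q_0}\le K$. Splitting $\Pi_n$ at each $j<n$ gives

$$nE_x\|\Pi_n\|^{q_0}\le K\sum_{j<n}E_x\|\Pi_j\|^{q_0}\le K^2.$$

Take $n\ge K^2$. ∎

### C. Proof of Lemma 4

*Part a):* The span is invariant under the coefficient matrix of the extended system at every $z$. By N1, it either contains $R^d\times\{0\}$ or meets that space only at zero. In the second case it is a line spanned by some $(v,1)$. Invariance then gives $f_xv+f_\theta e=0$ everywhere, contrary to N2. For $s=0$, only N1 is used.

*Part b):* First let both parameters equal $\theta_0$, and fix $x_0$ and $y_0\ne0$. Suppose that the expectation vanishes for every $t_1$. Any test path can be continued by a jump to an arbitrary point. By F3, every difference $y$ reachable along a test path is therefore a period of $\nabla u$.

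The periods form a closed subgroup of $R^d$, which coincides near zero with a linear subspace $W$. A test path that stays far from the origin produces nonzero reachable differences $y_j\to0$. Along a subsequence, $y_j/|y_j|\to v$. Continuing with any test path $\zeta$ gives $\Phi(\zeta)y_j+O(|y_j|^2)\in W$, and hence $\Phi(\zeta)v\in W$.

By part a), $W=R^d$, so $\nabla u$ is constant. The Poisson equation then gives $L=J(\theta_0)-f\cdot\nabla u$, contrary to N3. Thus the expectation is positive for some $t_1$. Continuity and compactness give the uniform statement.

*Part c):* We adapt the argument of Furstenberg and Kifer [21]. Write $\lambda=\lambda(\theta_0)$. For a given trajectory, the vectors $\xi$ with $\limsup t^{-1}\log|\Psi_t\xi|<\lambda$ form a subspace. W.p.1 it does not contain $R^d\times\{0\}$.

Given $\xi\ne0$, part a) provides a basis of $R^d\times\{0\}$ or of $R^{d+1}$ consisting of reachable vectors. These vectors have neighborhoods in that space such that every proper subspace misses at least one of them. By F3 and the Markov property, every $(x,\xi)$ has positive probability of growth at rate at least $\lambda$. Hence every ergodic invariant law of $(x_t,\Psi_t\xi/|\Psi_t\xi|)$ has growth rate at least $\lambda$.

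Let $G(x,\xi)=K\log(1+|x|^2)-\log|\xi|$. Its infinitesimal drift $\varphi$ is a bounded continuous function of $(x,\xi/|\xi|)$. Under every invariant probability law, the mean of $\varphi$ is at most $-\lambda$. By A2, we can choose $K$ so that $\varphi\le-\lambda$ for large $|x|$.

Consider mean occupation measures over $[0,n]$, with $n\to\infty$ and arbitrary initial points. Their vague limits are invariant subprobability measures. Since $\varphi+\lambda\le0$ outside a compact set,

$$\limsup_{n\to\infty}\ \sup_{x,\xi}\ \frac1nE_x\big[G(x_n,\Psi_n\xi)-G(x,\xi)\big]\le-\lambda.$$

Fix $n$ for which the expected increment is at most $-1$. By Gronwall's inequality, the increment has uniformly bounded exponential moments. For small $q\le1/K$, the function $V=e^{qG}$ therefore satisfies $E_xV(x_n,\Psi_n\xi)\le(1-q/2)V(x,\xi)$.

Return to the nonlinear pair. If $|\xi_0|\le r$ and $|s|\le r$, then $\xi_n=\Psi_n\xi_0+O(r|\xi_0|)$. Also, $x_n$ is within $O(r)$ of the trajectory for $\theta_0$ from the same initial state. For small $r$ this gives the factor $1-q/4$. If $|\xi_0|>r$, then $|\xi_n|\ge e^{-Cn}r$, so $EV(x_n,\xi_n)\le C(1+|x_0|^2)$. ∎

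### D. Proof of Lemma 5

*Part a):* Over bounded time intervals, $\Phi$ and its inverse are bounded. Hence $g\le C+CP_1g$, $g\ge cP_2g$, and $g\ge c$. Contraction outside $B$ gives $\bar g\le C+\sup_Bg$. By F4, $\bar g\le C\inf_Bg$.

Fix a unit vector $v$. By Lemma 4a, there are test paths $\zeta_1,\dots,\zeta_d$ for which the vectors $\Phi(\zeta_j)v$ form a basis. These vectors have neighborhoods $O_j$ such that

$$\sum_j\inf_{v'\in O_j}|Av'|^q\ge c\|A\|^q$$

for every matrix $A$. Apply F3 and the Markov property to each $\zeta_j$, and average over $j$. This gives

$$\int_0^\infty E_x|\Phi_tv|^qdt\ge c\int_Bg(z)\,dz\ge c\bar g\qquad(x\in B).$$

The same paths work for nearby $v$ and $\theta$. Compactness of the unit sphere completes the proof.

*Part b):* Work at $\theta^*$, with $|v|=1$ and $\kappa/2\le q<\kappa$. By part a), $E_x[|\Phi_\tau v|^q;\,x_\tau\in B]\le C$ for every finite stopping time $\tau$.

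Suppose that the last visit to $B$ before time $t$ occurs in $[j,j+1)$. Then $|\Phi_tv|\le Ce^{-a(t-j)}|\Phi_\tau v|$, where $\tau$ is the first visit at or after $j$. If there is no visit, $|\Phi_tv|\le1$. Summing over $j$ and letting $q\uparrow\kappa$ gives

$$\sup_{x,t}E_x\|\Phi_t\|^\kappa\le C.\tag{23}$$

Interpolation with the exponent $\kappa/2$ gives $E_x\|\Phi_t\|^q\le Ce^{-c(\kappa-q)t}$.

Take $t=c'\log T$, with $c'$ so small that the right side of (22) tends to zero when $|\theta-\theta^*|\le T^{-1/5}$. For $q=\kappa-C_1/\log T$, the $q$th moment at $\theta$ is at most $Ce^{-cc'C_1}+o(1)$. This is less than one if $C_1$ is large.

*Part c):* At $\theta^*$, $\bar g\to\infty$ as $q\uparrow\kappa$. Otherwise Fatou's lemma would bound $\int_0^\infty E_x\|\Phi_t\|^\kappa dt$ uniformly in $x$. Splitting $\Phi_t$ at intermediate times and using (23) would give $tE_x\|\Phi_t\|^\kappa\le C$. For large $t$, a moment of order slightly above $\kappa$ would then be less than one, contrary to the definition of $\kappa$.

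By the Markov property and (15), for bounded $v$ and small $t$,

$$H^{q,\theta^*}(x,v)=P_t\big[H^{q,\theta^*}(\cdot,v)\big](x)+O(t^{\kappa/4}).$$

Together with F2 and (15), this gives equicontinuity. Hence a subsequence converges locally uniformly. For the stated times $\tau$, the matrix $\Phi_\tau$ is bounded, and

$$0\le H^{q,\theta^*}(x,v)-E_xH^{q,\theta^*}(x_\tau,\Phi_\tau v)\le C|v|^q/\bar g.$$

Dominated convergence shows that the limit is harmonic. ∎

### E. Proof of Lemma 6

We first find a vector $v_+\ne0$ with the following property: for every $v\ne0$ and $r>0$, some test path satisfies $\Phi(\zeta)v=\pm rv_+$.

By the Lie algebra condition and the accessibility theorem [22], the semigroup $\mathcal S$ of matrices $\Phi(\zeta)$ has nonempty interior. This interior is closed under multiplication. It contains a matrix with distinct eigenvalues whose arguments are rational multiples of $2\pi$. Taking a power and perturbing it, we obtain an interior element $A$ with distinct positive eigenvalues. Let $v_+$ be its dominant eigenvector.

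Given a unit vector $v$, some interior element moves $v$ off the sum of the other eigenspaces. Powers of $A$ then bring its direction close to $\pm v_+$, and a matrix close to $A$ moves it exactly onto the line $Rv_+$. By compactness of the sphere, this can always be done while changing its length by a factor between $c$ and $C$.

The numbers $\log r$ for which $\pm rv_+\in\mathcal Sv_+$ form an additive semigroup. It contains an interval, since $A$ is interior. It contains a negative number, by A2. It contains a positive number, because $\mathcal S$ is unbounded and $\mathcal Sv_+$ spans $R^d$. Such a semigroup is the whole real line. This proves the property of $v_+$.

Now put $\Gamma_r(x,v)=r^{-\kappa}\Gamma(x,rv)$. The continuity bound and F2 make these functions locally equicontinuous, as in the proof of Lemma 5c. Let $\mathcal W$ be the compact set of their limits as $r\to0$. It is invariant under the scalings $W\mapsto r^{-\kappa}W(\cdot,r\,\cdot)$.

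Every $W\in\mathcal W$ is even in $v$, because $\Gamma(x,y)=\Gamma(x+y,-y)$. It is also harmonic. Indeed, over the relevant time intervals, both the running cost and the linearization error in $y$ are $O(r^2)$. Since $\kappa<2$, both disappear after scaling.

Let $c_*$ be the minimum of $W/H$ over $W\in\mathcal W$, $x\in B$, and $|v|=1$, and let $W$ attain it. By scaling and stopping at $\tau_0$, $W-c_*H$ is nonnegative everywhere. It is harmonic and vanishes at a point with $v\ne0$. By F3 and the property of $v_+$, it vanishes on $B\times Rv_+$.

The elements of $\mathcal W$ that equal $c_*H$ on $B\times Rv_+$ thus form a nonempty, compact, scale-invariant set. Let $c^*$ be the maximum of $W/H$ over this set, again for $x\in B$ and $|v|=1$. The same argument shows that a maximizer equals $c^*H$ on $B\times Rv_+$. Hence $c^*=c_*$, and $\Gamma_{r_j}\to c_*H$ along some sequence $r_j\to0$.

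Finally, start from $x\in B$ and $|y|<r_j$, and put $H_k=H(x_{\tau_k},y_{\tau_k})$. Let $N$ be the first $k$ with $|y_{\tau_k}|\ge r_j$. At that time $|y_{\tau_N}|\le Cr_j$, so $\Gamma\le(c_*+o(1))\psi(H_N)$ there, with $\psi$ from Lemma 1a. The running cost before that time is at most

$$C\sum_{k<N}|y_{\tau_k}|^2\le o(1)\sum_{k<N}H_k^{1+\epsilon}.$$

Both terms $o(1)$ tend to zero as $j\to\infty$, uniformly in the starting point. The strong Markov property and the supermartingale of Lemma 1a give

$$\Gamma(x,y)\le(c_*+o(1))H(x,y)\qquad(x\in B,\ |y|<r_j).$$

Thus every $W\in\mathcal W$ is at most $c_*H$ on $B$, and hence equals it there. Harmonicity extends the equality to all $x$. ∎

## REFERENCES

[1] X.-R. Cao, "Estimates of performance sensitivity of a stochastic system," *IEEE Trans. Inform. Theory*, vol. 35, 1989.

[2] S. M. Robinson, "Analysis of sample-path optimization," *Math. Oper. Res.*, vol. 21, 1996.

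[3] D. Duffie and K. J. Singleton, "Simulated moments estimation of Markov models of asset prices," *Econometrica*, vol. 61, 1993.

[4] A. Shapiro, "Asymptotic behavior of optimal solutions in stochastic programming," *Math. Oper. Res.*, vol. 18, 1993.

[5] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, vol. 18, 1990.

[6] R. Assaraf, B. Jourdain, T. Lelièvre, and R. Roux, "Computation of sensitivities for the invariant measure of a parameter dependent diffusion," arXiv:1509.01348.

[7] S. Darshan, A. Eberle, and G. Stoltz, "Sticky coupling as a control variate for sensitivity analysis," arXiv:2409.15500.

[8] P. Parmas, C. E. Rasmussen, J. Peters, and K. Doya, "PIPPS: Flexible model-based policy search robust to the curse of chaos," in *Proc. Int. Conf. Machine Learning*, 2018.

[9] F. Flandoli, B. Gess, and M. Scheutzow, "Synchronization by noise," *Probab. Theory Related Fields*, vol. 168, 2017.

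[10] P. H. Baxendale and D. W. Stroock, "Large deviations and stochastic flows of diffeomorphisms," *Probab. Theory Related Fields*, vol. 80, 1988.

[11] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[12] C. M. Goldie, "Implicit renewal theory and tails of solutions of random equations," *Ann. Appl. Probab.*, vol. 1, 1991.

[13] D. Dolgopyat, V. Kaloshin, and L. Koralov, "Hausdorff dimension in stochastic dispersion," *J. Statist. Phys.*, vol. 108, 2002; "Sample path properties of the stochastic flows," *Ann. Probab.*, vol. 32, 2004.

[14] P. Carmona and Y. Hu, "On the partition function of a directed polymer in a Gaussian random environment," *Probab. Theory Related Fields*, vol. 124, 2002.

[15] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Berlin: Springer, 2012.

[16] A. Eberle, "Reflection couplings and contraction rates for diffusions," *Probab. Theory Related Fields*, vol. 166, 2016.

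[17] K. D. Elworthy and X.-M. Li, "Formulae for the derivatives of heat semigroups," *J. Funct. Anal.*, vol. 125, 1994.

[18] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," in *Proc. Sixth Berkeley Symp.*, vol. 3, 1972.

[19] D. G. Aronson and J. Serrin, "Local behavior of solutions of quasilinear parabolic equations," *Arch. Rational Mech. Anal.*, vol. 25, 1967.

[20] P. H. Baxendale, "Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms," *Probab. Theory Related Fields*, vol. 81, 1989.

[21] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, 1983.

[22] V. Jurdjevic and H. J. Sussmann, "Control systems on Lie groups," *J. Differential Equations*, vol. 12, 1972.
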